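# How Many Iterations Is a Round Worth? Cross-Iteration Coded Computing with Noisy Linear Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-iteration coded computing packs several steps of a linear iteration into one communication round. We ask whether $r$ rounds, designed jointly and with arbitrary nonlinear processing, can do more than $r$ repetitions of a one-round code. We study a Gaussian $N\times N$ matrix $A$ and workers that each store $N^2/m$ arbitrary linear measurements of it, perturbed by independent Gaussian noise of arbitrarily small relative size. The workers send $o(N^2)$ bits, and $N\to\infty$ with all other parameters, including the noise level, fixed. In this model we determine, for every code, the least mean-square error with which $r$ rounds can apply a given polynomial in $A$ to a Gaussian vector $x$. Linear protocols that send $O(N\log N)$ bits approach this error. We deduce that computing $A^nx$ to arbitrarily small error takes $m^{\lceil n/(2r)\rceil}$ workers, up to a factor depending only on the exponent. The multi-round scheme of Haddadpour, Yang, Cadambe and Grover therefore has the optimal power of $m$. For $m\ge32$ and at least $8m$ workers, we also determine the number of rounds needed to solve a shifted symmetric Gaussian linear system, up to absolute constants.**

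## I. Introduction

Haddadpour, Yang, Cadambe and Grover [1] showed that redundant storage can replace communication in iterative algorithms. Their cross-iteration coded computing (CICC) algorithm performs $2h$ iterations in one round with $O_h(m^h)$ workers, each storing a $1/m$ fraction of the matrix. Longer computations repeat this round. They asked whether the overhead is optimal, even among linear schemes.

There is a broader question. Coding across iterations beats coding each iteration separately. *Does coding across rounds, in turn, beat coding each round separately?* Workers could send long nonlinear summaries of their data, whose purpose is to make later rounds more productive.

We answer this question for Gaussian inputs, noisy linear storage and subquadratic communication. Our contributions are the following.

- For every code, we give an asymptotically exact formula for the least error achievable in $r$ rounds. Nonlinear processing and long messages do not lower it.
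- We find the optimal power of $m$ in the number of workers, for every number of iterations and rounds. Repeating a one-round scheme attains it.
- We find the order of the speed-up that redundancy gives a linear solver, namely $\log P/\log m$ with $P$ workers, when $m\ge32$ and $P\ge8m$.

### A. Motivation: Coding Across Rounds

The iterates in [1] are sums of two terms of the form $f(A)x$, with $f$ a polynomial. We treat one such term.

*Inputs.* Let $V=\mathbb R^{N\times N}$, with the Frobenius inner product. Let $G,Z_1,\dots,Z_P$ be standard Gaussian elements of $V$ and let $x\sim\mathcal N(0,I/N)$, all independent. Put $A=\Sigma G/\sqrt N$. In the *general ensemble* $\Sigma G=G$, and in the *symmetric ensemble* $\Sigma G=(G+G^T)/\sqrt2$.

*Storage.* A *code* is a list of subspaces $W_1,\dots,W_P\subseteq V$ of dimension at most $N^2/m$, where $m>1$. Worker $i$ stores the orthogonal projection onto $W_i$ of

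$$A+\eta Z_i/\sqrt N,\qquad \eta>0. \tag{1}$$

No block structure is assumed. The noise models finite precision, and $\eta$ may be as small as the designer wishes. Some restriction such as linearity is necessary, since an unrestricted encoder could store pieces of $f(A)$.

*Protocols.* The master knows $x$ but not $A$. In each of $r\ge1$ rounds, all workers send messages simultaneously. A message is any measurable function of the sender's storage, $x$, public coins, and all messages of earlier rounds. The messages have prescribed lengths totalling $B$ bits, and the protocol is *subquadratic* if $B=o(N^2)$. The master then outputs a vector $F$, whose *error* is $\mathbb E\|F-f(A)x\|^2$.

Throughout, $N\to\infty$ with $f,r,P,m,\eta$ fixed. Codes and protocols may vary arbitrarily with $N$. Let $\mathcal E(f;r,P,m)$ be the infimum of the limit inferior of the error, over all $\eta>0$, codes and subquadratic protocols.

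### B. Contribution: The Trade-off Between Workers and Rounds

Let $P^*(n,r,m)$ be the least $P$ with $\mathcal E(z^n;r,P,m)=0$ in the general ensemble.

**Theorem 1.** *In the model above, let $n\ge1$, $\ell=\lceil n/r\rceil$ and $h=\lceil n/(2r)\rceil$. Then*

$$\frac{m^h}{2eh}<P^*(n,r,m)<2(4m)^h. \tag{2}$$

*If $P\le m^h/(2eh)$, then $\mathcal E(z^n;r,P,m)\ge4^{-r}$ in the general ensemble. If $\sqrt m$ is a prime power, then also $P^*<2m^{(\ell+1)/2}$, which equals $2m^h$ for odd $\ell$.*

For comparison, a CICC worker performing $2h$ iterations holds $2h$ coded matrices. Fitting them into a $1/m$ fraction, for integer $m$, takes $2(2hm)^h-1$ workers. By (2), this power of $m$ is optimal. At fixed $m$, however, CICC performs $\Theta(\log P/\log\log P)$ iterations per round, while the optimum is $\Theta(\log P)$.

### C. Related Work

The closest constructions are CICC [1], its precursor [2], and the codes for products of several matrices in [3]. The converses in [4] concern a product of two matrices. We know of no earlier converse for several iterations with arbitrary linear storage and nonlinear interaction.

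For condition number $\kappa$ and accuracy $\epsilon$, Arjevani and Shamir [5] prove an $\Omega(\sqrt\kappa\log(1/\epsilon))$ round bound for distributed quadratic optimization under a span assumption. Their assumption-free bound covers one round. Dereziński, Epperly and Meyer [6] prove a bound of the same order for randomized matrix-vector queries. Neither model lets the designer code the data across nodes.

Overlapping storage resembles number-on-the-forehead pointer jumping, where known lower bounds are far below the input size [7]. Our main step uses the noise to reduce overlapping storage to independent private inputs.

Several tools are borrowed. Revealing one pointer per round follows Nisan and Wigderson [8], and separating odd from even factors follows their partial-derivative method [9]. We also use the Golod–Shafarevich dimension count [10] and Talagrand's transportation inequality [11]. The correction in Lemma 2 is analogous to the Onsager term of approximate message passing [12]. The hyperplane coverings in Section III are classical [13].

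Section II determines the error of an arbitrary code. Section III optimizes over codes.

## II. The Optimal Error of an Arbitrary Code

Section II-A expresses the computation as a tensor and splits it into two parts. Section II-B shows that one part can be computed and the other cannot be estimated.

### A. Preliminary Lemmas

Implied constants never depend on $N$ or the code. For matrices and linear maps, $\|\cdot\|$ is the operator norm. For random vectors, $o(1)$ is meant in $L^2$.

Let $\hat V=V^{P+1}$ and $\Gamma=(G,Z_1,\dots,Z_P)$. The storage of worker $i$ is equivalent to $\Pi_i\Gamma$, where $\Pi_i$ projects orthogonally onto

$$L_i=\{(\Sigma w,0,\dots,\eta w,\dots,0):w\in W_i\}.$$

Here $\eta w$ occupies the position of $Z_i$. Put $L_0=(L_1+\dots+L_P)^\perp$ and

$$U_i=\Big(\sum_{0\le l\le P,\ l\ne i}L_l\Big)^\perp,\qquad 0\le i\le P.$$

Moving $\Gamma$ along $U_i$ can change the storage of worker $i$ only. Moving it along $U_0$ changes no worker's storage.

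Define the unit tensor

$$T_n=N^{-(n+1)/2}\sum_{a_0,\dots,a_n}\mathbf e_{a_0}\otimes(\mathbf e_{a_1}\mathbf e_{a_0}^T)\otimes\cdots\otimes(\mathbf e_{a_n}\mathbf e_{a_{n-1}}^T)\otimes\mathbf e_{a_n}.$$

Its $n$ middle factors are called *slots*, and the operators below act on the slots only. A *chain* of order $n$ is a tensor $(\Theta_1\otimes\cdots\otimes\Theta_n)T_n$, where the $\Theta_j:V\to\hat V$ are deterministic linear maps of norm $O(1)$. Its *matrices* are $X_j=\Theta_j^*\Gamma/\sqrt N$.

Every moment of $\|X_j\|$ is bounded. Indeed, adding an independent centered Gaussian matrix turns $X_j$ into a copy of $\|\Theta_j\|G/\sqrt N$, so Jensen's inequality applies.

For $\xi\in\mathbb R^N\otimes\hat V^{\otimes n}\otimes\mathbb R^N$, let $\xi[\Gamma_1,\dots,\Gamma_n]\in\mathbb R^N$ be the contraction of its first $n+1$ factors with $\sqrt Nx,\Gamma_1,\dots,\Gamma_n$. Write

$$\mathcal I(\xi)={:}\,\xi[\Gamma,\dots,\Gamma]\,{:}$$

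for the Wick product, that is, the component orthogonal to polynomials in $\Gamma$ of degree below $n$. For a chain, $\mathcal I(\xi)={:}X_n\cdots X_1{:}\,x$. Wick products of different orders are orthogonal.

**Lemma 1.** *For chains $\xi,\xi'$ of the same order,*
$$\mathbb E\langle\mathcal I(\xi),\mathcal I(\xi')\rangle=\langle\xi,\xi'\rangle+O(1/N).$$

**Lemma 2.** *For a chain $\xi$ of order $n$, let $v_0=x$, $v_1=X_1x$ and*

$$v_j=X_jv_{j-1}-\mathbb E[X_jX_{j-1}]\,v_{j-2}. \tag{3}$$

*Then $v_n=\mathcal I(\xi)+o(1)$.*

Let $\tau_n$ be the chain with every $\Theta_j$ equal to $v\mapsto(\Sigma v,0,\dots,0)$, so that every $X_j$ equals $A$. In the general ensemble, $\|\tau_n\|^2=1$. In the symmetric ensemble, $\|\tau_n\|^2=(1+1/N)^n$. To see this, write $\Sigma^2$ as identity plus transposition, and note that a transposition in slot $j$ retains only the terms with $a_j=a_{j-1}$.

In the general ensemble put $p_n(z)=z^n$. In the symmetric ensemble put $p_0=1$, $p_1=z$ and $p_n=zp_{n-1}-p_{n-2}$. Since $\mathbb EA^2$ equals $I/N$ and $(1+1/N)I$ respectively, Lemma 2 gives

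$$p_n(A)x=\mathcal I(\tau_n)+o(1). \tag{4}$$

A word $w\in\{0,\dots,P\}^n$ is *good* if it contains no $0$ and has at most $r$ runs of equal letters. Otherwise it is *bad*. Let $Q$ project orthogonally onto the complement of

$$\mathcal K=\sum_{w\text{ good}}L_{w_1}\otimes\cdots\otimes L_{w_n},$$

and define

$$d_{n,r}=\|Q\tau_n\|^2. \tag{5}$$

A chain is *accessible* if, for some good word $w$, each $\Theta_j$ has range in $L_{w_j}$. It is *hidden* if, for some bad word $w$, each $\Theta_j$ has range in $U_{w_j}$.

**Lemma 3.** *Fix $\delta>0$. Then $(I-Q)\tau_n$ is within distance $\delta$ of a sum of $O(1)$ accessible chains, and $Q\tau_n$ is within distance $\delta$ of a sum of $O(1)$ hidden chains.*

**Lemma 4.** *Let $F$ be the output of a subquadratic $r$-round protocol, with $\mathbb E\|F\|^2=O(1)$. Then $\mathbb E\langle F,\mathcal I(\xi)\rangle\to0$ for every hidden chain $\xi$.*

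Appendix A contains the proofs of Lemmas 1–4.

### B. An Optimal Algorithm for Every Code

Expand the target polynomial as $f=\sum_nc_np_n$.

> **Algorithm 1** Projection$(f,r,\delta)$
>
> 1. **Offline.** For $1\le n\le\deg f$, use Lemma 3 to approximate $(I-Q)\tau_n$ by a sum $\xi_n$ of accessible chains. Tabulate their matrices $\mathbb E[X_jX_{j-1}]$. This step does not use $A$.
> 2. **Round $t$.** For each chain, the worker named by the $t$-th run of its word, if there is one, advances (3) through that run. It returns the last two vectors.
> 3. **Output.** Multiply the final vector of each chain of order $n$ by $c_n$, and add the results to $c_0x$.

**Theorem 2.** *Fix either ensemble and $\eta>0$, and take any sequence of codes. Every subquadratic $r$-round protocol has error at least*

$$\sum_{n\ge1}c_n^2d_{n,r}-o(1).$$

*Conversely, for every $\epsilon>0$, Algorithm 1 with small enough $\delta$ has error at most $\sum_{n\ge1}c_n^2d_{n,r}+\epsilon+o(1)$ and sends $O(N\log N)$ bits.*

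*Proof.* We may assume $\mathbb E\|F\|^2=O(1)$, since the error diverges along any subsequence on which $\mathbb E\|F\|^2$ does. Let $\zeta_n$ be a sum of hidden chains within $\delta$ of $Q\tau_n$, and put $Y=\sum_{n\ge1}c_n\mathcal I(\zeta_n)$. By (4) and Lemmas 1 and 4,

$$\begin{aligned}
\mathbb E\|f(A)x-F\|^2&\ge2\,\mathbb E\langle f(A)x-F,Y\rangle-\mathbb E\|Y\|^2\\
&=\sum_{n\ge1}c_n^2\big(2\langle\tau_n,\zeta_n\rangle-\|\zeta_n\|^2\big)+o(1).
\end{aligned}$$

Each bracket is $d_{n,r}+O(\delta)$, uniformly in $N$. Letting $\delta\to0$ proves the lower bound.

Algorithm 1 is feasible because, in an accessible chain, $X_j$ is a linear function of the storage of worker $w_j$. By (4) and Lemmas 1 and 2, its error is

$$\sum_{n\ge1}c_n^2\|\tau_n-\xi_n\|^2+o(1),$$

and $\|\tau_n-\xi_n\|\le\sqrt{d_{n,r}}+\delta$. It sends $O(N)$ numbers. All vectors and matrices involved have norms with bounded moments. Clipping each number to $[-N,N]$ and rounding it to a multiple of $1/N$ therefore changes the output by $o(1)$. ∎

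Apart from rounding, Algorithm 1 is linear in $x$. The constant in its communication cost depends on $f$, $P$, $\eta$ and $\epsilon$, and may be large.

## III. The Optimal Number of Workers

### A. Limits on All Codes

A good word of length $n$ has a run of length at least $2h-1$, where $h=\lceil n/(2r)\rceil$. This run contains $h$ pairwise non-adjacent slots. These slots share no summation index, so one worker can cover only an $m^{-h}$ fraction of their joint space. The next lemma, proved in Appendix B, makes this precise.

**Lemma 5.** *Let $n\ge1$ and $h=\lceil n/(2r)\rceil$. The following hold for every code, $N$ and $\eta$.*

*(a) In the general ensemble, if $P\le m^h/(2eh)$, then $d_{n,r}\ge(1-eP/m^h)^n$.*

*(b) In either ensemble, $d_{n,r}\ge1-n2^nP/m^h$.*

*(c) In either ensemble, $d_{n,r}\ge1-\frac12P^r(16/m)^{n/2}$.*

### B. Algorithm Description

Let $q$ be a prime power. Split the $N$ indices into equal groups labelled by the points of $\mathbb F_q^k$, which splits $A$ into blocks. We may assume $q^k$ divides $N$, since $\mathcal E$ is defined by a limit inferior.

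Use one worker for each affine hyperplane. There are $q(q^k-1)/(q-1)<2q^k$ hyperplanes. Each contains a $1/q$ fraction of the labels, and any $k$ labels lie on one of them. We use two layouts.

- **Layout 1.** Take $k=h$, and let $q$ be the power of two in $[2m,4m)$. A worker stores the block rows and block columns labelled by its hyperplane.
- **Layout 2.** Take $k=\ell+1$ and $q=\sqrt m$. A worker stores the principal submatrix labelled by its hyperplane.

Both store at most a $1/m$ fraction of $A$. Put $b=2h$ in Layout 1 and $b=\ell$ in Layout 2.

For any labels $\lambda_0,\dots,\lambda_j$ with $1\le j\le b$, some worker holds all the blocks $A_{\lambda_t\lambda_{t-1}}$. In Layout 1, choose a hyperplane through the at most $h$ labels in odd positions. In Layout 2, choose one through all the labels.

> **Algorithm 2** Covering$(f,r)$
>
> 1. **Offline.** Assign each label sequence $(\lambda_0,\dots,\lambda_j)$, $1\le j\le b$, to one worker holding its blocks.
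> 2. **Each round.** The master broadcasts $v$, initially $x$. For each $j$, a worker computes $A_{\lambda_j\lambda_{j-1}}\cdots A_{\lambda_1\lambda_0}v_{\lambda_0}$ for its sequences, places each result in block $\lambda_j$, and returns their sum. The master adds the replies to obtain $Av,\dots,A^bv$, and replaces $v$ by $A^bv$.
> 3. **Output.** Form $\sum_{n\le br}c_np_n(A)x$ from the recovered vectors.

With exact blocks, the algorithm recovers these vectors exactly. Under (1), each block changes by $\eta$ times a matrix whose norm has bounded moments. The number of block products does not depend on $N$. Hence noise and rounding change the output by $O(\eta)+o(1)$ in $L^2$, for $\eta\le1$.

*Proof of Theorem 1.* Algorithm 2 gives both upper bounds, since $br\ge n$ and $\eta$ can be arbitrarily small. If $P\le m^h/(2eh)$, then Theorem 2 and Lemma 5(a) give

$$\mathcal E(z^n;r,P,m)\ge\Big(1-\frac1{2h}\Big)^{2hr}\ge4^{-r}.\qquad∎$$

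**Remark 1** (Stragglers). The lower bound also applies to the recovery threshold $K$, because the same $K$ workers may be the only ones to respond in every round. Conversely, each reply in Algorithm 2 is one fixed polynomial, of degree at most $b+1$, in the worker's blocks and a coefficient array listing its assigned products. Lagrange coding [14] of these data turns a $P$-worker scheme into one with threshold $(b+1)(P-1)+1$ and the same matrix storage. The optimal recovery threshold is thus also $\Theta_h(m^h)$.

### C. Approximate Outputs and Linear Solvers

With $m^\alpha$ workers, non-integer $\alpha>1$ and large $m$, a round is worth exactly $2\lfloor\alpha\rfloor$ iterations.

**Corollary 1.** *Fix either ensemble, $r$, a polynomial $f=\sum c_np_n$, and a non-integer $\alpha>1$. Then*

$$\lim_{m\to\infty}\mathcal E(f;r,\lfloor m^\alpha\rfloor,m)=\sum_{n>2\lfloor\alpha\rfloor r}c_n^2.$$

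*Proof.* If $n>2\lfloor\alpha\rfloor r$, then $\lceil n/(2r)\rceil>\alpha$, so the bound in Lemma 5(b) tends to $1$. Theorem 2 gives the lower bound. For large $m$ there are enough workers for Layout 1 with $h=\lfloor\alpha\rfloor$. Its error approaches the stated sum by (4) and Lemma 1. ∎

Now take the symmetric ensemble. Put $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $s=\theta+1/\theta$. The extreme eigenvalues of $A$ tend to $\pm2$ [15], so the condition number of $sI-A$ tends to $\kappa$.

To keep second moments finite, fix $s_0\in(2,s)$ and let $f(z)=1/(s-\min(z,s_0))$. With probability tending to one, $f(A)x$ is the solution $y$ of $(sI-A)y=x$. Relative error will mean error divided by $\lim_N\mathbb E\|f(A)x\|^2$.

**Corollary 2.** *Let $\kappa\ge2$, $m\ge32$, $P\ge8m$ and $0<\epsilon\le1/4$. In the model of Section I-A, the least number of rounds achieving relative error $\epsilon$ on this system is*

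$$\Theta\Big(1+\frac{\log m}{\log P}\sqrt\kappa\,\log\frac1\epsilon\Big),$$

*with absolute implied constants.*

*Proof.* On $[-2,2]$ we have $f=\sum_{n\ge0}\theta^{n+1}p_n$, and the $p_n$ are orthonormal for the semicircle law. By Wigner's theorem with convergence of moments [15], truncating this series changes $f(A)x$ by a limiting mean square equal to the sum of the omitted squared coefficients. The lower bound of Theorem 2 therefore passes from the truncations to $f$.

By Lemma 5(c), $d_{n,r}\ge1/2$ for all

$$n\ge n_0=\Big\lceil\frac{2r\log P}{\log(m/16)}\Big\rceil=O\Big(\frac{r\log P}{\log m}\Big).$$

The relative error is thus at least $\theta^{2n_0}/2$. On the other hand, Layout 1 with $h=\lfloor\log(P/2)/\log(4m)\rfloor\ge1$ has relative error approaching $\theta^{2(2hr+1)}$. Both bounds follow from $\log(1/\theta)=\Theta(\kappa^{-1/2})$. ∎

## IV. Conclusion

For Gaussian inputs, noisy linear storage and subquadratic communication, the distances (5) determine what a code can achieve in $r$ rounds. They show that repeated CICC uses the optimal power of $m$, which settles the storage exponent in the question of [1] for this model.

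The proof requires independent noise that stays fixed as $N$ grows. We make no claim about exact storage, deterministic rounding, or precision that increases with $N$. We have also not optimized local computation, which is heavier in our algorithms than in CICC.

## Appendix A: Proofs of Lemmas 1–4

We use three standard facts about centered jointly Gaussian variables [16, Ch. 3–4]:

- **(W1)** $\mathbb E[{:}g_1\cdots g_n{:}\;{:}g'_1\cdots g'_n{:}]=\sum_{\pi\in S_n}\prod_j\mathbb E[g_jg'_{\pi(j)}]$.
- **(W2)** $g\,{:}g_1\cdots g_n{:}={:}gg_1\cdots g_n{:}+\sum_l\mathbb E[gg_l]\;{:}\prod_{j\ne l}g_j{:}$.
- **(W3)** The conditional expectation of a Wick product, given a jointly Gaussian vector, is the Wick product of the conditional expectations of its factors.

Write $\Gamma=n^{-1/2}(\Gamma_1+\dots+\Gamma_n)$ with independent standard Gaussians $\Gamma_j$. A product of independent centered Gaussians equals its Wick product. Hence (W3) gives, for every tensor $\xi$,

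$$\mathcal I(\xi)=n^{n/2}\,\mathbb E\big[\xi[\Gamma_1,\dots,\Gamma_n]\,\big|\,\Gamma,x\big]. \tag{6}$$

In particular, $\|\mathcal I(\xi)\|$ has bounded moments when $\xi$ is a chain.

***Proof of Lemma 1.*** By (W1), the expectation is $\sum_\pi\langle\xi,\pi\xi'\rangle$, where $\pi$ permutes the slots.

The tensor $T_n$ is a product of $n+1$ pairs $N^{-1/2}\sum_a\mathbf e_a\otimes\mathbf e_a$, one between each two consecutive factors. A bipartition of the factors that separates $k$ pairs displays $T_n$ as a matrix of rank $N^k$ and norm $N^{-k/2}$. The maps $\Theta_j$ do not increase this rank, and they multiply the norm by $O(1)$.

If $\pi$ is not the identity, choose $j$ such that $\pi$ does not preserve $\{1,\dots,j\}$. Put the first factor and slots $1,\dots,j$ on one side of the bipartition. For $\xi$ this separates one pair. For $\pi\xi'$ it separates an odd number of pairs other than one, hence at least three. Therefore

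$$|\langle\xi,\pi\xi'\rangle|=O(N\cdot N^{-1/2}\cdot N^{-3/2})=O(1/N).\qquad∎$$

***Proof of Lemma 2.*** Let $\omega_j={:}X_j\cdots X_1{:}\,x$. Define a deterministic linear map on $V$ by $\Phi_{jl}(M)=\mathbb E[X_jMX_l]$ for fixed $M$. By (W2),

$$X_j\omega_{j-1}=\omega_j+\sum_{l<j}{:}\,\Phi_{jl}(X_{j-1}\cdots X_{l+1})\,X_{l-1}\cdots X_1{:}\,x.$$

The term $l=j-1$ is $\mathbb E[X_jX_{j-1}]\omega_{j-2}$. We show that the others are $o(1)$. By (6) and Jensen's inequality, it suffices to do so with independent factors and no Wick ordering.

The matrix $M=X_{j-1}\cdots X_{l+1}$ then satisfies $\mathbb E\langle R,M\rangle^2=O(\|R\|_F^2/N)$ for every fixed $R$, by conditioning on all factors except $X_{j-1}$. The coefficients of $\Phi_{jl}$ are a rearrangement of those of $\Theta_j^*\Theta_l/N$. This is an operator of norm $O(1/N)$ in dimension $N^2$, so their squares sum to $O(1)$. Hence $\mathbb E\|\Phi_{jl}(M)\|_F^2=O(1/N)$. The independent vector $X_{l-1}\cdots X_1x$ has bounded second moment, so the term is $o(1)$.

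Thus $\omega_j$ satisfies (3) up to $o(1)$. By induction, $v_j-\omega_j\to0$ in probability. Bounded moments give convergence in $L^2$. ∎

***Proof of Lemma 3.*** Let $\beta=\eta^2/(2+\eta^2)$. Different workers have orthogonal noise coordinates, and $\|\Sigma\|^2\le2$. Therefore

$$\Big\|\sum_{i=0}^Pu_i\Big\|^2\ge\beta\sum_{i=0}^P\|u_i\|^2\qquad(u_i\in L_i). \tag{7}$$

So $\hat V$ is the direct sum of the $L_i$. The projection $E_i$ onto $L_i$ along the other summands has norm at most $\beta^{-1/2}$, and $E_i^*$ has range $U_i$. Write $E_w$ and $\Pi_w$ for tensor products along a word $w$.

Let $H=\sum_{w\text{ good}}\Pi_w$. Then $H=MM^*$, where $M$ is the summation map from the external direct sum of the spaces $\bigotimes_jL_{w_j}$, $w$ good, onto $\mathcal K$. This map is a restriction of the $n$-th tensor power of the summation map in (7). The nonzero eigenvalues of $H$ therefore lie in $[\beta^n,P^n]$. Consequently $Q_k=(I-P^{-n}H)^k$ satisfies

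$$\|Q_k-Q\|\le\big(1-(\beta/P)^n\big)^k,$$

uniformly in $N$ and the code.

The operator $I-Q_k$ is $H$ times a polynomial in $H$. Expanding it writes $(I-Q_k)\tau_n$ as a sum of accessible chains.

For good $w$, the range of $E_w$ lies in $\mathcal K$, so $E_w^*Q=0$. Since the $E_w^*$ sum to the identity, $Q=\sum_{w\text{ bad}}E_w^*Q$. The tensor $\sum_{w\text{ bad}}E_w^*Q_k\tau_n$ expands into hidden chains, and its distance from $Q\tau_n$ is at most

$$(P+1)^n\beta^{-n/2}\|Q_k-Q\|\,\|\tau_n\|.$$

A large enough $k$, independent of $N$, proves both claims. ∎

***Proof of Lemma 4.*** Let $w$ be the bad word of $\xi$. Run the protocol on $\Gamma=n^{-1/2}\sum_j\Gamma_j$, and now write $X_j=\Theta_j^*\Gamma_j/\sqrt N$. By (6), it suffices to prove

$$\mathbb E\langle F,X_n\cdots X_1x\rangle\to0.$$

The matrix $X_j$ is a linear function of the projection of $\Gamma_j$ onto $U_{w_j}$. If $w_j=0$, this projection is jointly independent of $F$, $x$ and the other factors, so the expectation is zero. We may therefore assume that $w$ contains no $0$ and has at least $r+1$ runs.

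*Step 1: Independent private inputs.* Let $1=j_1<\dots<j_{r+1}$ be the starting positions of the first $r+1$ runs. Put $i_t=w_{j_t}$, so that $i_t\ne i_{t+1}$. Let $\gamma_t$ be the orthogonal projection of $\Gamma_{j_t}$ onto $U_{i_t}$.

Let $\mathcal F_0$ be generated by $x$, the coins, the differences $\Gamma_{j_t}-\gamma_t$, and all remaining $\Gamma_j$. The $\gamma_t$ are independent standard Gaussians on their subspaces, independent of $\mathcal F_0$. By the definition of $U_i$, the storage of worker $i$ is determined by $\mathcal F_0$ and its *private input* $(\gamma_t:i_t=i)$.

Put $j_{r+2}=n+1$ and $C_t=X_{j_{t+1}-1}\cdots X_{j_t+1}$. This possibly empty product is $\mathcal F_0$-measurable. Define

$$M_t(\gamma)=C_t\,(\Theta_{j_t}^*\gamma)/\sqrt N,\qquad y_0=x,\qquad y_t=M_t(\gamma_t)y_{t-1}.$$

Then $y_{r+1}=X_n\cdots X_1x$.

*Step 2: Revealing one vector per round.* Let worker $i_t$ also announce $y_t$ in round $t$, for $t\le r$. It can do so because $y_{t-1}$ is already public. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and everything sent through round $t$.

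Whatever a worker sends in round $t$ is a function of $\mathcal F_{t-1}$ and its private input. By induction, the private inputs are conditionally independent given each $\mathcal F_t$. Moreover, the conditional law of one worker's input given $\mathcal F_t$ depends only on $\mathcal F_{t-1}$ and what that worker sent in round $t$.

*Step 3: Coupling with fresh Gaussians.* Let $\nu_t$ be the conditional law of $\gamma_t$ given $\mathcal F_{t-1}$. The information in $\mathcal F_{t-1}$ is determined by $\mathcal F_0$, by $\gamma_1,\dots,\gamma_{t-1}$, and by the original $B$-bit transcript. The first two are jointly independent of $\gamma_t$. Hence the expected relative entropy of $\nu_t$ from the standard Gaussian law is

$$I(\gamma_t;\mathcal F_{t-1})\le B.$$

Talagrand's inequality [11] states that a law at relative entropy $D$ from a standard Gaussian can be coupled to it with mean-square distance at most $2D$. Optimal couplings can be chosen measurably [17, Cor. 5.22]. We thus obtain $\gamma'_t$, a function of $\nu_t$, $\gamma_t$ and an independent seed, which is standard Gaussian on $U_{i_t}$ given $\mathcal F_{t-1}$ and satisfies

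$$\mathbb E\|\gamma_t-\gamma'_t\|^2\le2B. \tag{8}$$

Take $\gamma'_1=\gamma_1$, and put

$$\Delta_t=M_t(\gamma_t-\gamma'_t),\qquad u_t=M_t(\gamma'_t)y_{t-1},\qquad\rho_t=y_t-u_t.$$

The norms of $C_t,\Delta_t,y_t,u_t,\rho_t$ all have bounded moments, because $\gamma_t$ and $\gamma'_t$ are each standard Gaussian. Also $\rho_1=0$ and

$$\rho_{t+1}=\Delta_{t+1}y_t=\Delta_{t+1}u_t+\Delta_{t+1}\rho_t. \tag{9}$$

*Step 4: The residual vanishes.* Condition on $\mathcal F_{t-1}$. Then $u_t$ depends only on the private input of worker $i_t$ and a seed. By Step 2, $\nu_{t+1}$ depends only on the private input of worker $i_{t+1}$. Hence $\Delta_{t+1}$ depends only on that input and another seed. Since $i_t\ne i_{t+1}$, the variables $u_t$ and $\Delta_{t+1}$ are conditionally independent.

Conditionally, $u_t$ is a centered Gaussian with covariance at most $O(\|C_t\|^2\|y_{t-1}\|^2/N)\,I$. It follows that

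$$\mathbb E\big[\|\Delta_{t+1}u_t\|\,\big|\,\mathcal F_{t-1},\Delta_{t+1}\big]\le O(N^{-1/2})\,\|\Delta_{t+1}\|_F\|C_t\|\|y_{t-1}\|.$$

Furthermore,

$$\|\Delta_{t+1}\|_F\le O(N^{-1/2})\,\|C_{t+1}\|\,\|\gamma_{t+1}-\gamma'_{t+1}\|.$$

By (8) and Cauchy–Schwarz, $\mathbb E\|\Delta_{t+1}u_t\|=O(\sqrt B/N)\to0$. Induction in (9) gives $\rho_{r+1}\to0$ in probability, and hence in $L^2$.

Finally, $F$ is $\mathcal F_r$-measurable and $\mathbb E[u_{r+1}\mid\mathcal F_r]=0$. Therefore $\mathbb E\langle F,y_{r+1}\rangle=\mathbb E\langle F,\rho_{r+1}\rangle\to0$. ∎

## Appendix B: Proof of Lemma 5

Identify $V$ with the first summand of $\hat V$, so that $\tau_n=\Sigma^{\otimes n}T_n$. Put $W'_i=\Sigma W_i$. A tensor in $V^{\otimes n}$ that is orthogonal to $\bigotimes_jW'_{w_j}$ is also orthogonal to $\bigotimes_jL_{w_j}$. Hence

$$d_{n,r}\ge\|R\tau_n\|^2 \tag{10}$$

for every orthogonal projector $R$ on $V^{\otimes n}$ that annihilates $\bigotimes_jW'_{w_j}$ for all good $w$.

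Number the factors of $(\mathbb R^N)^{\otimes(n+1)}$ as *sites* $0,\dots,n$. Identify slot $j$ with sites $j-1,j$ through $\mathbf e_b\mathbf e_a^T\mapsto\mathbf e_a\otimes\mathbf e_b$. Slots of equal parity occupy disjoint sites. An operator $S$ on the odd slots, or on the even slots, thus defines an operator $\tilde S$ on the sites, acting as the identity on unused sites.

For symmetric operators $S_o$ and $S_e$ on the odd and even slots, expanding $T_n$ gives

$$\langle T_n,(S_o\otimes S_e)T_n\rangle=\frac1{N^{n+1}}\sum_{a,b}\tilde S_o(a,b)\tilde S_e(a,b)=\frac{\operatorname{tr}(\tilde S_o\tilde S_e)}{N^{n+1}}, \tag{11}$$

where $a,b$ range over $\{1,\dots,N\}^{n+1}$. The identities on unused sites supply exactly the constraints $a_0=b_0$ and $a_n=b_n$.

The *relative dimension* of a subspace is its dimension divided by that of the ambient space. Let $S$ be an orthogonal projector on the slots of one parity, whose range has relative dimension $\mu$. Since $\|\Sigma\|^2\le2$, (11) implies

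$$\|S\tau_n\|^2\le2^n\mu. \tag{12}$$

*Part (c).* There are at most $2^{n-1}P^r$ good words. For each, $\bigotimes_{j\text{ odd}}W'_{w_j}$ has relative dimension at most $m^{-n/2}$. Let $S$ project onto the sum of these spaces. Apply (10) with $R=I-S$, and use (12) and $\|\tau_n\|\ge1$.

*Part (b).* The space $\mathcal R=\sum_i(W'_i)^{\otimes h}$ has relative dimension at most $\sigma=P/m^h$. For each $1\le j\le n-2h+2$, place a copy of $\mathcal R$ in slots $j,j+2,\dots,j+2h-2$, leaving the other slots of that parity unrestricted. Let $R_o$ project onto the orthogonal complement of all copies in the odd slots. Define $R_e$ likewise for the even slots.

Since $n>2r(h-1)$, every good word has a run of length at least $2h-1$. So $R=R_o\otimes R_e$ is admissible in (10). The two projectors commute, which gives

$$I-R\preceq(I-R_o)+(I-R_e).$$

There are at most $n$ copies of $\mathcal R$, so (12) proves (b).

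*Part (a).* Here $\tau_n=T_n$. By (10) and (11),

$$d_{n,r}\ge\frac{\operatorname{tr}(\tilde R_o\tilde R_e)}{N^{n+1}}\ge\frac{\dim(\operatorname{ran}\tilde R_o\cap\operatorname{ran}\tilde R_e)}{N^{n+1}}. \tag{13}$$

Let $\mathcal S_k\subseteq(\mathbb R^N)^{\otimes k}$ be the sum of the copies of $\mathcal R$ on all intervals of $2h$ consecutive sites. Put $b_k=1-N^{-k}\dim\mathcal S_k$. The intersection in (13) is $\mathcal S_{n+1}^\perp$, so $d_{n,r}\ge b_{n+1}$.

We have $b_k=1$ for $k<2h$. For $k\ge2h$,

$$\mathcal S_k=\mathcal S_{k-1}\otimes\mathbb R^N+(\mathbb R^N)^{\otimes(k-2h)}\otimes\mathcal R,$$

and both summands contain $\mathcal S_{k-2h}\otimes\mathcal R$. This gives the Golod–Shafarevich inequality

$$b_k\ge b_{k-1}-\sigma b_{k-2h}.$$

Put $\lambda=1-e\sigma$. The hypothesis gives $\lambda\ge1-1/(2h)$, so $\lambda^{2h-1}\ge1/e$. We show by induction that $b_k\ge\lambda b_{k-1}$. This is clear for $k<2h$. For larger $k$, the earlier cases give $b_{k-2h}\le e\,b_{k-1}$, and hence $b_k\ge(1-e\sigma)b_{k-1}$. Therefore $b_{n+1}\ge\lambda^nb_1=\lambda^n$. ∎
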